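# The Price of Induction in Collaborative Filtering: A Sharp Error Staircase for Pooled Attention in a Gaussian Factor Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Inductive collaborative filtering embeds a new user by summing features of the user's history and attending over a set of key users. With freely chosen attention weights, this is as expressive as matrix factorization. We determine what remains when the weights must be computed from the pooled history.

The setting is a rank-$d$ model with Gaussian users, random sign items, Gaussian noise, dot-product prediction and $\alpha d$ ratings per user, as $d\to\infty$. One attention layer may use arbitrary features and any number of heads and keys, but the total norm of its values is at most $d^b$.

For the heads of Wu et al. (2021) with positive scores, and non-integer $b$, the optimal error converges to the $\lfloor b\rfloor$-th iterate of an explicit scalar map. The fixed point of this map is the error of matrix factorization. Hence no polynomial budget closes the gap, although free weights close it with budget $2\sqrt d$.

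The same law holds with $2b$ in place of $b$ for Lipschitz, bounded-variation functions of one score of size at most $\exp(d^{o(1)})$. It holds with $b/\kappa$ for softmax heads in which one rating moves a logit by at most $d^{-\kappa}$.

## 1 Introduction

Matrix factorization (MF) gives each user a latent vector and fits it to that user's ratings. Every new user therefore costs one least-squares problem. Inductive recommenders replace this step by an encoder, shared among all users, that maps a rating history to an embedding.

The IDCF model of Wu et al. (2021) is such an encoder. It sums the embeddings of the rated items, uses the sum to score a set of key users, and returns a weighted combination of their latent vectors. Two theorems support the design. The first says that *some choice of weights reaches the reconstruction loss of MF*. The second says that *generalization is controlled by the total size of the weights*, with only logarithmic dependence on the number of keys.

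The first theorem treats the weights as free parameters for each user, so it does not apply to the encoder that computes them. This leaves a question: *how close to MF can pooled attention come, and how large must its weights be to get there?*

We answer it exactly in a standard factor model, with dot-product prediction and a number of ratings proportional to the rank $d$. The *budget* of a layer is the sum, over its heads, of the largest value norm. The contributions are as follows.

1) **A lower bound.** There is an explicit sequence $1=e_0>e_1>\cdots$ that decreases to the error $e_\infty$ of MF. IDCF heads with positive scores and budget $d^b$ have asymptotic error at least $e_{\lfloor b\rfloor}$. No bound is placed on the features, the embedding dimension, or the numbers of heads and keys.

2) **A matching construction.** With rating-dependent features, the bound is attained for every non-integer $b$. We also find the exact staircases for general single-score heads, under a mild range condition, and for softmax heads with polynomially small per-rating scores.

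3) **A gap in reconstruction loss.** With frozen item factors, every polynomial budget leaves a constant gap in training loss for all three kinds of head. So the capacity theorem of Wu et al. does not extend to these encoders.

## 2 Background

Fix $\alpha,\sigma>0$, put $k=\lceil\alpha d\rceil$, and let $d\to\infty$.

The item factors form a catalogue $\mathcal Q\subseteq\{\pm1\}^d$. We assume that the coordinates of a uniform item are $\ell$-wise independent uniform signs, where $\ell=\ell(d)\to\infty$. The whole cube qualifies, and so do catalogues of size $d^{O(\ell)}$ (Alon et al., 1986).

A new user has latent vector $p\sim N(0,I_d/d)$ and history $z=(z_1,\dots,z_k)$, where
$$z_j=(q_j,r_j),\qquad r_j=p^\top q_j+\sigma\xi_j .$$
Here $q_j$ is uniform on $\mathcal Q$, $\xi_j\sim N(0,1)$, and $p$ and all $q_j,\xi_j$ are independent. Let $Q$ be the $k\times d$ matrix with rows $q_j^\top$.

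An encoder $h$ predicts the rating $h(z)^\top q$. Its mean squared error on a fresh rating is $\sigma^2+\mathcal R(h)$, where
$$\mathcal R(h)=\mathbb E\|h(z)-p\|^2 .$$
The encoder may depend on the whole model, so our lower bounds hold for any amount of training.

## 3 Methodology

All proofs are in Appendix B.

### 3.1 Matrix Factorization Model

Define
$$e_0=1,\qquad e_{t+1}=\Phi(e_t),\qquad \Phi(e)=\frac{e+\sigma^2}{\alpha+e+\sigma^2}. \tag{1}$$
The map $\Phi$ is increasing and strictly concave, with $\Phi(0)>0$ and $\Phi(1)<1$. It has one positive fixed point $e_\infty$, which attracts all of $[0,1]$. The sequence $e_t$ decreases strictly, and $e_t-e_\infty=\Theta(\rho^t)$ with $\rho=\Phi'(e_\infty)\in(0,1)$.

Regularized MF embeds the new user as $\bar p=(Q^\top Q+\sigma^2dI)^{-1}Q^\top r$, which is the posterior mean. The first claim below is classical (Tse & Hanly, 1999).

**Proposition 1.** *We have $\mathcal R(\bar p)\to e_\infty$. The same limit is attained by freely chosen convex weights on $2d$ fixed values of norm $2\sqrt d$.*

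### 3.2 Inductive Relation Model

**Parametrization.** An encoder is a constant vector plus finitely many heads from one of the three families below. Each head has its own measurable features $\phi,\phi_u:\mathcal Q\times\mathbb R\to\mathbb R$, offsets $\mu_u\in\mathbb R$, and values $v_u\in\mathbb R^d$, where $u$ ranges over a finite set of keys. Write $Z=\sum_j\phi(z_j)$. Each family comes with an exponent $\kappa$.

**(N) Normalized heads, $\kappa=1$.** The head is
$$f(z)=\frac{\sum_u(Z+\mu_u)v_u}{\sum_u(Z+\mu_u)},$$
where every score $Z+\mu_u$ is positive on every history. Its cost is $\max_u\|v_u\|$. This is the IDCF head with an arbitrary feature (Appendix A).

**(C) Curve heads, $\kappa=1/2$.** The head is $f(z)=\gamma(Z)$ for a curve $\gamma:\mathbb R\to\mathbb R^d$. We require $|\phi|\le\Lambda$, for a fixed sequence $1\le\Lambda\le\exp(d^{o(1)})$. The cost is the largest of $\sup\|\gamma\|$, the length of $\gamma$, and its Lipschitz constant. Very steep sigmoid gates belong to this family.

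**(S) Softmax heads, any fixed $\kappa>0$.** The head is $f(z)=\sum_uc_uv_u$, where $\sum_uc_u=1$ and
$$c_u\propto\exp\Big(\mu_u+\sum_j\phi_u(z_j)\Big),\qquad|\phi_u|\le d^{-\kappa}.$$
Its cost is $\max_u\|v_u\|$. For $\kappa<1/2$, the logits can still fluctuate by a power of $d$.

The *budget* of an encoder is the sum of the costs of its heads.

**Theorem 1.** *Fix a family and $b\ge0$, and let $t=\lfloor b/\kappa\rfloor$. Every sequence of encoders with budget at most $d^b$ satisfies*
$$\liminf_{d\to\infty}\mathcal R(h)\ge e_t .$$

The proof isolates one statistic, a sum over paths through $t+1$ distinct ratings. Any encoder that beats $e_t$ by a constant must have constant correlation with it. A head of unit cost has correlation at most $d^{-\kappa(t+1)+o(1)}$, because pooling lets us write the head as a mixture of products of one-rating functions.

**Theorem 2.** *Fix a family, an integer $t\ge0$ and $b>\kappa t$. There are encoders with budget at most $d^b$ and $\mathcal R(h)\to e_t$. In (N) they have $O(d^t)$ heads with two keys each. In (C) they have $O(d^t)$ heads. In (S) they have $t$ heads with $\exp(O(d^{1-\kappa}+\ln^2d))$ keys each.*

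Whenever $b/\kappa$ is not an integer, the two theorems give
$$\lim_{d\to\infty}\ \inf_{\mathrm{budget}(h)\le d^b}\mathcal R(h)=e_{\lfloor b/\kappa\rfloor}. \tag{2}$$
Each factor $d^\kappa$ of budget buys exactly one iteration of (1). The infimum of the exponents $b$ that bring the limiting error within $\epsilon$ of MF is therefore
$$\kappa\,\frac{\ln(1/\epsilon)}{\ln(1/\rho)}+O(1)\qquad(\epsilon\to0).$$

### 3.3 Model Optimization

IDCF trains its relation model by minimizing reconstruction loss with the item factors frozen. The gap appears in this objective as well.

**Theorem 3.** *Under the hypotheses of Theorem 1,*
$$\liminf_{d\to\infty}\frac1k\,\mathbb E\|r-Qh(z)\|^2\ \ge\ \frac{\sigma^2}{\sum_{s=0}^t\alpha^{-s}}\ >\ \sigma^2\Big(1-\frac1\alpha\Big)_+=\lim_{d\to\infty}\frac1k\,\mathbb E\min_v\|r-Qv\|^2 .$$

For example, at $\alpha=1$ the training loss of MF tends to zero. Normalized heads with budget $d^b$ keep a loss of at least $\sigma^2/(\lfloor b\rfloor+1)$.

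## 4 Comparison with Existing Works

**Inductive Collaborative Filtering.** Wu et al. (2021) analyze free attention weights. FISM (Kabbur et al., 2013) and INMO (Wu et al., 2022) aggregate learned embeddings linearly. Brody et al. (2022) observed that concatenation-based attention ranks the keys in the same order for every query. None of these works determines the best error of a nonlinear pooled encoder.

**Shallow Networks on Sets.** Zweig & Bruna (2021) study norm-bounded shallow networks on pooled features, a class close to (C). They separate trained from frozen features, and they use Gibbs averages to approximate minimizers, as we do for (S). Zweig & Bruna (2022) and Daniely (2017) prove exponential separations for specially constructed targets. Equation (2) concerns a standard estimation problem and identifies the optimal error between consecutive thresholds. We know of no earlier result of this form.

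**In-Context Regression.** One optimal *linear* attention layer performs one gradient step (Ahn et al., 2023; Mahankali et al., 2024). By (2), one nonlinear pooled layer can match any fixed number of optimal steps, and its norm decides how many.

**Message Passing and Low-Degree Estimation.** Recursion (1) is not new. It is the state evolution of approximate message passing (Bayati & Montanari, 2011), and an equivalent continued fraction describes reduced-rank filters (Honig & Xiao, 2001). Celentano et al. (2020) prove that state evolution is optimal for first-order methods with a given number of iterations. Montanari & Wein (2022) and Fu et al. (2026) relate message passing to low-degree polynomials. Our encoders perform no iterations and have no degree bound, so these results do not cover them.

**Borrowed Tools.** The lower bound combines a weighted van Trees identity (see Gill & Levit, 1995), the correlation method of Hajnal et al. (1993), and Fourier representations as in Barron (1993). Sohn & Wein (2025) use dual certificates that depend on the hidden signal, as ours does. Our path sums are of the kind used for higher-order influence functions (Robins et al., 2008). Extracting monomials by finite differences follows Leshno et al. (1993).

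## 5 Further Discussion

**Size of the Gap.** The table evaluates (2) at $\alpha=1$ and $\sigma^2=0.01$. The entries are limits, not simulations.

| Budget | $d^{0.6}$ | $d^{1.1}$ | $d^{1.6}$ | $d^{2.1}$ |
|---|---|---|---|---|
| Normalized heads | 1 | 0.502 | 0.502 | 0.339 |
| Curve heads | 0.502 | 0.339 | 0.259 | 0.212 |
| Free weights | 0.095 | 0.095 | 0.095 | 0.095 |

**Softmax Heads Need a Restriction.** Draw values from the prior truncated to the ball of radius 2, and use the log-likelihoods $-(r-v_u^\top q)^2/(2\sigma^2)$ as scores. As the number of keys grows, this head of cost at most 2 converges to the posterior mean for the truncated prior, whose risk is $e_\infty+o(1)$. A lower bound above $e_\infty$ must therefore restrict either the scores or the number of keys. Family (S) restricts only the scores.

## 6 Conclusions and Outlook

In the Gaussian factor model, the error of each of the three attention families is a step function of its budget exponent. The steps approach the error of MF and never reach it.

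The results do not cover stacked layers or a nonlinear prediction network. Nor do they determine the error exactly at a threshold. The main open case is softmax attention with polynomially many keys and per-rating scores of order one.

# Appendix

## A Discussion on Representation Power and Expressiveness

**IDCF Heads.** IDCF scores key $u$ by applying a linear functional to the concatenation of the transformed pooled vector and the transformed key. This score equals $Z+\mu_u$ for a suitable $\phi$. Absorbing the value and output matrices into $v_u$ gives family (N) whenever the scores are positive. The theorems allow any $\phi$, including features that depend on the rating. Theorem 2 uses this extra freedom.

The norm $\|v\|$ is the root mean square of the ratings $v^\top q$ over the catalogue. Suppose the values predict ratings bounded by $B$, and the total attention mass over all heads is $H$. Then the budget is at most $HB$, the product that appears in the generalization bound of Wu et al.

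**Signed Weights.** Without positivity, the head is still $\bar v+w/(Z+\bar\mu)$ for a fixed vector $w$, where bars denote averages over keys. Suppose its weights have $\ell_1$ norm at most $H$, its values have norm at most $B$, and $\delta=\inf_z|Z+\bar\mu|>0$. Then $\|w\|/\delta\le2HB$. Rescale $Z$ by $1/\delta$, and extend $1/x$ linearly across $[-1,1]$. This gives a curve head of cost at most $8HB$, provided that $|\phi|/\delta\le\Lambda$.

**Relearned Item Factors.** Theorem 1 survives if predictions use other item embeddings, of any dimension. Each value then defines a function on $\mathcal Q$, and we measure costs in $L^2(\mathcal Q)$. Orthogonal projection onto the linear functions increases neither the costs nor the test error.

## B Proofs in Section 3

For random vectors, write $\langle U,U'\rangle=\mathbb E[U^\top U']$. Error terms for random vectors and matrices are measured in $(\mathbb E\|\cdot\|_F^2)^{1/2}$ unless they are stated pointwise. Constants may depend on fixed parameters, but not on $d$ or on the head. Let $(k)_s=k(k-1)\cdots(k-s+1)$, and let $\mathbf 1_j$ denote a standard basis vector.

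### B.1 Path Sums

Put $X=Q/\sqrt d$ and $g=\sqrt d\,p$, so that $r=Xg+\sigma\xi$. Put $A=qq^\top-I$ and $A_j=q_jq_j^\top-I$. The matrix $A$ has zero diagonal, and its entries above the diagonal are centered and orthonormal. Hence, for every fixed matrix $B$,
$$Aq=(d-1)q,\quad A^2=(d-2)qq^\top+I,\quad\mathbb EA^2=(d-1)I,\quad\mathbb E[\operatorname{tr}(AB)^2]\le2\|B\|_F^2. \tag{3}$$

With sums over ordered tuples of distinct indices in $[k]$, define
$$V_s=\frac{\sum A_{j_1}\cdots A_{j_s}}{\sqrt d\,(kd)^{s/2}},\qquad M_s=\frac{\sum A_{j_1}\cdots A_{j_{s-1}}q_{j_s}\mathbf 1_{j_s}^\top}{(kd)^{s/2}},$$
together with $V_0=I/\sqrt d$ and $M_0=0$. Set
$$x_s=V_sg,\qquad y_s=M_s\xi,\qquad\tau_s=M_sr .$$
Thus $x_0=p$, and $\tau_s$ is a function of the history.

**Lemma 1.** *For fixed indices:*

(a) *The vectors $x_0,x_1,\dots,y_1,y_2,\dots$ are pairwise orthogonal, and their $L^2$ norms tend to 1.*

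(b) *$M_sX=V_s+\sqrt\alpha\,V_{s-1}+O(d^{-1/2})$ for $s\ge1$.*

(c) *$V_sX^\top=\sqrt\alpha\,M_{s+1}+M_s+O(d^{-1/2})$ for $s\ge0$.*

*Proof.* (a) A summand of $x_s$ or $y_s$ has mean zero when we integrate over $(q_j,\xi_j)$ for any $j$ in its tuple. So summands with different index sets are orthogonal. Also $x_s\perp y_{s'}$, because $y_{s'}$ is odd in $\xi$.

An entry of $A_{j_1}\cdots A_{j_s}$ is a sum of monomials $\prod_iq_{j_i,a_{i-1}}q_{j_i,a_i}$. The sum runs over walks $a_0,\dots,a_s$ in $[d]$ with given endpoints and $a_{i-1}\ne a_i$. By 4-wise independence, two monomials are orthogonal unless they assign the same edge to each index $j$. So the expected squared Frobenius norm of the numerator of $V_s$ counts the pairs of (tuple, walk) with equal endpoints and equal monomials.

A self-avoiding walk pairs only with itself. These walks contribute $(k)_s(d)_{s+1}$. The other $O(k^sd^s)$ choices have at most $s!$ partners each. Hence $\mathbb E\|x_s\|^2=\mathbb E\|V_s\|_F^2\to1$.

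For $M_s$, the column fixes $j_s$ and the walks are $a_0,\dots,a_{s-1}$. The same count gives $(1+o(1))k^sd^s$, so $\mathbb E\|y_s\|^2\to1$.

(b) Substituting $q_{j_s}q_{j_s}^\top=A_{j_s}+I$ gives $M_sX=V_s+\frac{k-s+1}{\sqrt{kd}}V_{s-1}$.

(c) Expand $Q^\top=\sum_jq_j\mathbf 1_j^\top$. The terms with $j$ outside the tuple give $\sqrt{k/d}\,M_{s+1}$. The terms with $j=j_s$ give $(1-1/d)M_s$.

It remains to treat $j=j_i$ for each $i<s$. Multiplying by $\xi$ preserves the expected squared norm, and it makes summands with different index sets orthogonal. The expected squared norm of this part is therefore at most
$$d^{-2}(kd)^{-s}\,s!\,k^s\,\mathbb E\|A_1\cdots A_sq_i\|^2 .$$
Let $B=A_{i+1}\cdots A_s$ and $m=s-i\ge1$. By (3), $\mathbb E\|B\|_F^2\le d^{m+1}$ and $\mathbb E(\operatorname{tr}B)^2\le2d^m$. Since $q_i^\top Bq_i=\operatorname{tr}B+\operatorname{tr}(A_iB)$, we get
$$\mathbb E\|A_iBq_i\|^2=(d-2)\,\mathbb E(q_i^\top Bq_i)^2+\mathbb E\|B\|_F^2=O(d^{m+2}).$$
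Each of the $i-1$ outer factors multiplies this by $d-1$. So $\mathbb E\|A_1\cdots A_sq_i\|^2=O(d^{s+1})$, and the expected squared norm of this part is $O(1/d)$. ∎

### B.2 A Certificate, and Proof of Proposition 1

**Lemma 2.** *Fix $t\ge0$.*

(a) *If square-integrable functions $h(z)$ satisfy $\langle y_{t+1},h\rangle\to0$, then $\liminf\mathcal R(h)\ge e_t$.*

(b) *There are constants $\zeta_1,\dots,\zeta_t$ with $\mathcal R(\sum_s\zeta_s\tau_s)\to e_t$.*

*Proof.* Let $S=-g+\sigma^{-1}X^\top\xi$. This is the gradient of the log-density of $g$ given $z$. That density is Gaussian, so $\mathbb E[S\mid z]=0$ and $\mathbb E[Sg^\top\mid z]=-I$.

For $\theta\in\mathbb R^{t+1}$, put $F=\sum_{s=0}^t\theta_sV_s$. Since $\mathbb EV_s=0$ for $s\ge1$,
$$\langle FS,h-p\rangle=d^{-1/2}\,\mathbb E\operatorname{tr}F=\theta_0 . \tag{4}$$
By Lemma 1(c),
$$FS=G_\theta+\frac{\sqrt\alpha}{\sigma}\theta_ty_{t+1}+o(1),\qquad G_\theta=-\sum_{s=0}^t\theta_sx_s+\frac1\sigma\sum_{s=1}^t(\sqrt\alpha\,\theta_{s-1}+\theta_s)y_s. \tag{5}$$
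By Lemma 1(a), $\langle G_\theta,G_\theta\rangle$ tends to
$$J(\theta)=\sum_{s=0}^t\theta_s^2+\sigma^{-2}\sum_{s=1}^t(\sqrt\alpha\,\theta_{s-1}+\theta_s)^2 .$$
Let $J_t$ be its minimum subject to $\theta_0=1$. Then $J_0=1$, and by homogeneity
$$J_t=1+\min_x\Big[\frac{(\sqrt\alpha+x)^2}{\sigma^2}+x^2J_{t-1}\Big]=1+\frac{\alpha}{\sigma^2+1/J_{t-1}}. \tag{6}$$
Comparison with (1) gives $J_t=1/e_t$.

(a) Take the minimizing $\theta$. Since $y_{t+1}\perp p$, equations (4) and (5) and Cauchy–Schwarz give
$$1\le(e_t^{-1/2}+o(1))\sqrt{\mathcal R(h)}+C|\langle y_{t+1},h\rangle| .$$

(b) By Lemma 1(b), $\tau_s=x_s+\sqrt\alpha\,x_{s-1}+\sigma y_s+o(1)$. Work in the limiting space $\mathbb R^{2t+1}$ with orthonormal basis $x_0,\dots,x_t,y_1,\dots,y_t$. There the $\tau_s$ span a space of dimension $t$, and the $G_\theta$ form a space of dimension $t+1$. Direct substitution gives $\langle\tau_s,G_\theta\rangle=0$, so the two spaces are orthogonal complements. The squared distance from $x_0$ to the first is $\max_{\theta\ne0}\theta_0^2/J(\theta)=e_t$. ∎

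*Proof of Proposition 1.* The posterior mean minimizes risk, so Lemma 2(b) gives $\limsup\mathcal R(\bar p)\le e_t$ for every $t$.

For the converse, apply Cauchy–Schwarz directly to (4). The squared norm of $FS$ tends to $J(\theta)+\alpha\theta_t^2/\sigma^2$. Its minimum obeys (6), started from $1+\alpha/\sigma^2=1/\Phi(0)$. Thus $\liminf\mathcal R(\bar p)$ is at least the $(t+1)$-st iterate of $\Phi$ at $0$. Let $t\to\infty$ in both bounds.

Finally, the convex hull of the values $\pm2\sqrt d\,\mathbf 1_a$ contains the ball of radius 2. Projecting $\bar p$ onto this ball increases the risk by at most $o(1)$, because $\|p\|\le2$ except with exponentially small probability. ∎

### B.3 Proof of Theorem 1

**Lemma 3.** *Fix a family and $n\ge1$. Uniformly over its heads $f$ of cost at most 1,*
$$|\langle y_n,f\rangle|\le d^{-\kappa n+o(1)} .$$

Theorem 1 follows at once. Since $y_{t+1}$ is centered, an encoder of budget at most $d^b$ has $|\langle y_{t+1},h\rangle|\le d^{\,b-\kappa(t+1)+o(1)}\to0$, and Lemma 2(a) applies.

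*Proof of Lemma 3.* Condition on $p$. Then the $z_j$ are i.i.d. For a bounded complex function $\chi$ of one rating, define
$$m=\mathbb E[\chi\mid p],\qquad\mathbf A[\chi]=\mathbb E[A\chi\mid p],\qquad\mathbf b[\chi]=\mathbb E[q\xi\chi\mid p].$$
Bessel's inequality gives, for every constant $c$,
$$\max\big(\|\mathbf A[\chi]\|_F,\|\mathbf b[\chi]\|\big)\le\sqrt2\;\mathbb E[|\chi-c|^2\mid p]^{1/2}. \tag{7}$$
By independence,
$$\mathbb E\Big[y_n\prod_{j=1}^k\chi(z_j)\,\Big|\,p\Big]=\frac{(k)_n}{(kd)^{n/2}}\;m^{k-n}\,\mathbf A[\chi]^{n-1}\mathbf b[\chi]. \tag{8}$$
The prefactor is bounded. We will also use $(1-x)^Kx^\nu\le(\nu/K)^\nu$ for $x\in[0,1]$ and $K,\nu>0$.

**Family (N).** Positivity on histories with $k$ equal entries shows that $\inf\phi$ is finite. Subtract it from $\phi$, and add $k\inf\phi$ to every offset. The scores are unchanged, and now $\phi\ge0$ and $\mu_u\ge0$.

If $\bar\mu=0$, the head is constant. Otherwise put $v^*=\sum_u\mu_uv_u/\sum_u\mu_u$. Then
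$$f=\bar v+(v^*-\bar v)\frac{\bar\mu}{Z+\bar\mu},\qquad\frac{\bar\mu}{Z+\bar\mu}=\int_0^\infty\bar\mu e^{-x\bar\mu}\prod_je^{-x\phi(z_j)}\,dx .$$
Here $\|v^*-\bar v\|\le2$, and the mixing measure has mass 1. It suffices to bound (8) for $0\le\chi\le1$.

Fix an even $\ell_0\ge4$, and take $d$ so large that $\ell\ge\ell_0$. For unit vectors $w,w'$, Khintchine's inequality bounds the $L^{\ell_0/2}$ norms of $w^\top Aw'$ and $(w^\top q)\xi$ by $\ell_0+1$. Both variables are centered. Hölder's inequality, applied to $1-\chi\in[0,1]$, gives
$$\max\big(\|\mathbf A[\chi]\|_{\rm op},\|\mathbf b[\chi]\|\big)\le(\ell_0+1)(1-m)^{1-2/\ell_0}.$$
Thus (8) has norm $O\big(m^{k-n}(1-m)^{n(1-2/\ell_0)}\big)=O\big(d^{-n(1-2/\ell_0)}\big)$. Since $\ell_0$ is arbitrary, the claim follows with $\kappa=1$.

**Family (C).** Take $\chi=e^{i\omega\phi}$, whose conditional variance is $1-|m|^2$. By (7) and (8),
$$\|\mathbb E[y_ne^{i\omega Z}]\|\le C\sup_{|m|\le1}|m|^{k-n}(1-|m|^2)^{n/2}\le C'd^{-n/2}.$$
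The same norm is at most $C|\omega|k\Lambda$, because $\mathbb Ey_n=0$ and $|Z|\le k\Lambda$.

Let $\tilde\gamma$ be the convolution of $\gamma$ with $N(0,\epsilon^2)$, where $\epsilon=d^{-n}$. The Lipschitz bound gives $\|\tilde\gamma-\gamma\|_\infty\le\epsilon$. Fourier inversion for $\tilde\gamma'$ gives
$$\tilde\gamma(x)-\tilde\gamma(0)=\frac1{2\pi}\int\widehat{\gamma'}(\omega)\,e^{-\epsilon^2\omega^2/2}\,\frac{e^{i\omega x}-1}{i\omega}\,d\omega .$$
The length bound gives $\|\widehat{\gamma'}(\omega)\|\le1$. Therefore
$$|\langle y_n,f\rangle|\le C\epsilon+C\int e^{-\epsilon^2\omega^2/2}\min\big(d^{-n/2},|\omega|k\Lambda\big)\frac{d\omega}{|\omega|}=O\big(d^{-n/2}\ln(d\Lambda)\big).$$
This is the claim with $\kappa=1/2$.

**Family (S).** The head is symmetric in the ratings, so
$$\langle y_n,f\rangle=\frac{(k)_n}{(kd)^{n/2}}\,\mathbb E[f^\top A_1\cdots A_{n-1}q_n\xi_n].$$
Condition on $p$ and on $z_{n+1},\dots,z_k$. Let $\pi_u$ be the softmax weights computed from these ratings and the offsets alone. Put $\eta=d^{-\kappa}$ and $\psi_u=e^{\phi_u}-1$, so that $|\psi_u|\le2\eta$. With $P_u=\prod_{j\le n}(1+\psi_u(z_j))$, we have for large $d$
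$$f=\Big(\sum_u\pi_uP_uv_u\Big)\sum_{i\ge0}\Big(-\sum_u\pi_u(P_u-1)\Big)^i .$$

Expand this series fully. Each term is a coefficient times $v_u\,\chi_1(z_1)\cdots\chi_n(z_n)$, where each $\chi_j$ is a product of functions $\psi_{u'}$. Call the total number of these factors the degree. Since $\sum_u\pi_u=1$, the absolute coefficients of degree $s$ sum to at most $a_s$, where
$$\sum_sa_sx^s=\frac{(1+x)^n}{2-(1+x)^n}.$$
This series has radius of convergence $2^{1/n}-1$, so the expansion converges absolutely and uniformly for large $d$.

A term contributes its coefficient times $v_u^\top\mathbf A[\chi_1]\cdots\mathbf A[\chi_{n-1}]\mathbf b[\chi_n]$. If $s<n$, some $\chi_j$ is constant, and the contribution vanishes. Otherwise (7) bounds this factor by $2^{n/2}(2\eta)^s$. The total is at most $2^{n/2}\sum_{s\ge n}a_s(2\eta)^s=O(\eta^n)$. ∎

### B.4 Proof of Theorem 2

For $t=0$, take $h=0$. For $t\ge1$, Lemma 2(b) shows that it suffices to approximate $\tau_1,\dots,\tau_t$ within $o(1)$ in $L^2$, using budget $o(d^b)$.

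Put $\lambda=\ln d$, and call an event *negligible* if its probability is $d^{-\omega(1)}$. All estimators and error matrices below have polynomially bounded $L^4$ norms. So negligible events contribute only $d^{-\omega(1)}$ to $L^2$ errors.

Each $r_j$ is $N(0,1+\sigma^2)$. The matrix Chernoff bound (Tropp, 2012) concerns a sum of independent positive semidefinite $d\times d$ matrices of norm at most $D$, whose mean has norm $\mu$. It states that the sum has norm at least $x\ge\mu$ with probability at most $d(e\mu/x)^{x/D}$. Apply it to $Q^\top Q$ with $D=d$, $\mu=k$ and $x=d\lambda^2$. Outside a negligible event,
$$\max_j|r_j|\le\lambda,\qquad\|X\|_{\rm op}\le\lambda. \tag{9}$$
Given $Q$, the vector $r$ is centered Gaussian with covariance $XX^\top+\sigma^2I$.

**Families (N) and (C).** Fix $s\le t$, and clip the ratings to $[-\lambda,\lambda]$. Write $\tilde r$ for a clipped rating. On (9),
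$$\tau_s=d^{-s/2}\sum_a\mathbf 1_{a_0}U_a,\qquad U_a=k^{-s/2}\sum_{j_1,\dots,j_s\text{ distinct}}\ \prod_{i=1}^sf_i(z_{j_i}).$$
The outer sum has at most $d^s$ walks $a_0,\dots,a_{s-1}$. The features are $f_i(q,r)=q_{a_{i-1}}q_{a_i}$ for $i<s$, and $f_s(q,r)=q_{a_{s-1}}\tilde r$.

For nonempty $B\subseteq[s]$, let $Z_B=k^{-|B|/2}\sum_j\prod_{i\in B}f_i(z_j)$. Inclusion–exclusion over the partitions $\mathcal P$ of $[s]$ gives
$$U_a=\sum_{\mathcal P}\prod_{B\in\mathcal P}(-1)^{|B|-1}(|B|-1)!\,Z_B .$$
By polarization, $U_a$ is a combination of $O(1)$ powers $Z^m$, with bounded coefficients and $1\le m\le s$. Each $Z$ is a signed sum of at most $s$ of the $Z_B$. It is thus a pooled score whose per-rating feature is at most $s\lambda/\sqrt k$ in absolute value.

Outside a negligible event, all these scores satisfy $|Z|\le\lambda^3$. This follows from a union bound and three observations:

- If $|B|\ge2$, then $|Z_B|\le\lambda$ always.
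- If $B=\{i\}$ with $i<s$, then $Z_B$ is a normalized sum of independent uniform signs, and Hoeffding's inequality applies.
- If $B=\{s\}$, the unclipped sum is centered Gaussian given $Q$, with variance at most $\|X\|_{\rm op}^2+\sigma^2$.

Let $\psi(x)=1/(2+x)$ on $[-1,1]$, extended continuously by constants outside. None of its Taylor coefficients at 0 vanishes. For fixed $K>s$, a Vandermonde system therefore gives constants $\nu_i$ with $\sum_{i=0}^{K-1}\nu_i\psi(ix)=x^m+O(|x|^K)$ for $|x|\le1/K$. Hence, pointwise,
$$Z^m=\beta^{-m}\sum_i\nu_i\,\psi(i\beta Z)+O(\beta^{K-m}|Z|^K)\qquad\text{if }K\beta|Z|\le1. \tag{10}$$
Fix $\delta>0$, and realize each function $v\,\psi(i\beta Z)$ as follows.

- In (C), take $\beta=d^{-\delta}$. The function is a curve head of cost at most $\|v\|$, with feature bounded by $1\le\Lambda$.
- In (N), take $\beta=d^{-1/2-\delta}$. For large $d$, we have $|i\beta Z|\le1/2$ on *every* history. Use the pooled score $i\beta Z$ and two keys, with offsets $3,1$ and values $v,-v$. The scores are positive, and the output is exactly $v/(2+i\beta Z)$.

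Substitute (10) for every power. This uses $O(d^s)$ heads, with total budget $O(d^{s/2}\beta^{-s})=O(d^{(\kappa+\delta)s})$. Outside a negligible event, the total error is $O(d^{s/2}\beta^{K-s}\lambda^{3K})$. Choose $\delta$ with $(\kappa+\delta)t<b$, and then choose $K$ so large that the error tends to zero.

**Family (S).** Put $\Sigma=X^\top X$ and $w=X^\top r/\sqrt d$. On (9), $\|w\|\le\lambda^3$ for large $d$.

*Step 1: reduction to powers of $\Sigma$.* Solve Lemma 1(c) for $M_{s+1}$ and Lemma 1(b) for $V_s$, alternately, starting from $V_0=I/\sqrt d$. By (9), each multiplication by $X$ or $X^\top$ enlarges an error by at most a factor $\lambda$, up to a negligible term. Induction gives
$$M_s=d^{-1/2}P_s(\Sigma)X^\top+O(d^{-1/2+o(1)}),$$
where $P_s$ is a fixed polynomial of degree $s-1$. The conditional covariance of $r$ then gives $\tau_s=P_s(\Sigma)w+o(1)$. It remains to approximate $\Sigma^{s-1}w$ for $s\le t$.

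*Step 2: one head computes a ridge estimator.* Let $\beta_0=d^{-\kappa}\lambda^{-7}$ and $\beta\in\{\beta_0,2\beta_0,\dots,t\beta_0\}$. Tilt the law $N(0,I/d)$ of a vector $v$ by $\exp(-\frac\beta2\|r-Qv\|^2)$. The result $\pi_z$ is Gaussian, with covariance at most $I/d$ and mean
$$m_\beta=\beta(I+\beta\Sigma)^{-1}w .$$
To obtain an admissible head, restrict $v$ to the ball of radius 2 and use the clipped scores
$$\phi_v(q,r)=-\tfrac\beta2\min\{(r-v^\top q)^2,\,4\lambda^6\}.$$
For large $d$, they satisfy $|\phi_v|\le d^{-\kappa}$.

We check that these two changes barely move the mean. Given $Q$, the residual $r-Qm_\beta=(I+\beta XX^\top)^{-1}r$ is centered Gaussian, with covariance at most $(\|X\|_{\rm op}^2+\sigma^2)I$. So outside a negligible event, (9) holds and all coordinates of the residual are at most $\lambda^3/2$ in absolute value. Fix such a history.

Let $\Delta(v)$ be the Euclidean distance from $r-Qv$ to the cube $[-\lambda^3,\lambda^3]^k$. Under $\pi_z$, each coordinate of $r-Qv$ has variance at most 1. Hence $\pi_z(\Delta>0)=d^{-\omega(1)}$, and $\Delta$ has median 0. The function $\Delta$ is $\lambda\sqrt d$-Lipschitz. Gaussian concentration about the median therefore gives $\pi_z(\Delta>x)\le e^{-x^2/(2\lambda^2)}$. Since $\beta\lambda^2\to0$, it follows that $\int e^{4\beta\Delta^2}d\pi_z\le2$.

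Clipping multiplies the unnormalized density by a factor in $[1,e^{2\beta\Delta^2}]$, because $(y^2-4\lambda^6)_+\le4(|y|-\lambda^3)_+^2$. Also $\|m_\beta\|=o(1)$, so $\pi_z(\|v\|>2)$ is exponentially small. By Cauchy–Schwarz, the two changes alter the total mass and the first moment of $\pi_z$ by $d^{-\omega(1)}$. The new mean is thus $m'_\beta=m_\beta+d^{-\omega(1)}$.

Now draw $T$ values independently from $N(0,I/d)$ conditioned on the ball, and give them zero offsets. For a fixed history, the unnormalized weights $W_u$ lie in $[e^{-kd^{-\kappa}},1]$. The vectors $W_u(v_u-m'_\beta)$ are independent and centered, with norm at most 4. So the head has mean squared distance at most $16e^{2kd^{-\kappa}}/T$ from $m'_\beta$.

Take $T=\lceil\exp(2kd^{-\kappa}+\lambda^2)\rceil$ and average over histories. Some fixed choice of values then gives a head of cost at most 2 that is within $d^{-\omega(1)}$ of $m_\beta$ in $L^2$.

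*Step 3: extrapolation.* On (9), for $1\le i\le t$, we have pointwise
$$m_{i\beta_0}=\sum_{s=1}^t(-1)^{s-1}(i\beta_0)^s\,\Sigma^{s-1}w+O(\beta_0^{t+1}\lambda^{2t+3}).$$
The matrix $(i^s)_{i,s\le t}$ is invertible. So each $\Sigma^{s-1}w$ is a combination of the $m_{i\beta_0}$, with coefficients $O(\beta_0^{-t})$ and error $O(\beta_0\lambda^{2t+3})=o(1)$. The same $t$ heads serve every $s$, after their values are rescaled. The total budget is $O(\beta_0^{-t})=d^{\kappa t+o(1)}$. ∎

### B.5 Proof of Theorem 3

Let $Y_s=(kd)^{s/2}y_s$ be the unnormalized path sum. Let $Y_s^{-j}$ be its part over the tuples that avoid $j$. Define $u\in\mathbb R^k$ by
$$u_j=\xi_j+\sum_{s=1}^t\frac{(-1)^s}{(k-1)_s}\,q_j^\top Y_s^{-j}.$$
We have $Q^\top\xi=Y_1$ and $\sum_jq_jq_j^\top Y_s^{-j}=Y_{s+1}+(k-s)Y_s$. The sum telescopes:
$$\frac1kQ^\top u=\frac{(-1)^t(kd)^{(t+1)/2}}{(k)_{t+1}}\,y_{t+1}.$$
The scalar factor is bounded, so Lemma 3 gives $\frac1k\mathbb E[u^\top Qh]\to0$.

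The vector $u$ is independent of $p$, and $Y_s^{-j}$ is independent of $(q_j,\xi_j)$. Hence $\mathbb E[u_jr_j]=\sigma$. The count in Lemma 1(a), applied to $k-1$ ratings, gives $\mathbb Eu_j^2\to\sum_{s=0}^t\alpha^{-s}$. By Cauchy–Schwarz,
$$\sigma^2+o(1)=\Big(\frac1k\mathbb E[u^\top(r-Qh)]\Big)^2\le\Big(\sum_{s=0}^t\alpha^{-s}+o(1)\Big)\frac1k\mathbb E\|r-Qh\|^2 .$$
This proves the first inequality. The second holds because $1/\sum_{s=0}^t\alpha^{-s}$ decreases strictly to $(1-1/\alpha)_+$.

Finally, the least-squares loss equals $\sigma^2(1-\mathbb E\operatorname{rank}(Q)/k)$. For every noise level,
$$1-\frac{\mathbb E\operatorname{rank}Q}{d}\le\frac1d\,\mathbb E\operatorname{tr}(I+\sigma^{-2}X^\top X)^{-1}=\mathcal R(\bar p)\to e_\infty .$$
The left side does not depend on $\sigma$, and $e_\infty\to(1-\alpha)_+$ as $\sigma\to0$. Together with $\operatorname{rank}Q\le\min(k,d)$, this gives $\mathbb E\operatorname{rank}(Q)/d\to\min(1,\alpha)$. The least-squares loss therefore tends to $\sigma^2(1-1/\alpha)_+$. ∎
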